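# The Price of a Noisy Dictionary in Low Rank Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Low Rank Representation (LRR) and Latent Low Rank Representation (LatLRR) use the observed data as their dictionary. Zhang, Lin, Zhang, and Gao proved that both become equivalent to Robust Principal Component Analysis (R-PCA) when the dictionary is denoised. We ask how much is lost when it is not. For the entrywise $\ell_1$ noise term and target rank $r$, the worst-case ratio between the errors of LRR and R-PCA is exactly one plus the maximal projection constant in dimension $r$. It stays of order $\sqrt r$ when LRR may use any polynomial rank. For LatLRR with polynomial rank at least $r^2$, the ratio lies between constant multiples of $\sqrt r/(\log r\sqrt{\log\log r})$ and $\sqrt r/\log r$. So in the worst case the latent term gains a logarithmic factor and essentially no more. The same orders hold for the optimal values of the penalized models, and both models need rank exponential in $r$ to reach a constant ratio.

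## 1 Introduction

Many methods for recovering subspaces from corrupted data split the data matrix $X$ into a low rank part and a noise part. R-PCA (Candès et al., 2011) allows any low rank part. LRR (Liu et al., 2013) requires the form $XZ$, so that $Z$ can be used for clustering. LatLRR (Liu and Yan, 2011) allows $XZ+LX$, where the second term accounts for unobserved samples.

In the last two models the dictionary is $X$, noise included. This led to robust variants with a denoised dictionary (Wei and Lin, 2010; Favaro et al., 2011; Zhang et al., 2014). Zhang et al. (2015) then showed that these variants are equivalent to R-PCA for every noise regularizer.

That equivalence leaves out LRR and LatLRR themselves, but it gives a way to measure them. Their distance from R-PCA is precisely the benefit of denoising the dictionary. How large can this distance be, and can the latent term make up for it? As far as we know, this comparison has not been studied for LatLRR. For LRR, we know only of the partial bounds recalled in Section 2.3.

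### 1.1 Our Contributions

We call the worst-case ratio to the error of R-PCA the *price* of a model. For the $\ell_1$ noise term we prove the following.

- We identify the price of LRR exactly at equal rank, and up to a constant factor at every polynomial rank.
- We convert any R-PCA decomposition of rank $r$ into a LatLRR decomposition of rank at most $r^2$, losing a factor $O(\sqrt r/\log r)$. LRR cannot do this at any polynomial rank.
- We show that this conversion is optimal up to a factor $O(\sqrt{\log\log r})$, and that a constant price requires exponential rank. This is the main part of the paper.

Section 2 reviews the models and earlier work. Section 3 states the results and Section 4 proves them. Section 5 gives some consequences.

## 2 Related Work

### 2.1 Notations and Naming Conventions

| Notation | Meaning |
|---|---|
| $M_{:j}$, $M_{i:}$, $M^\dagger$ | A column, a row, and the pseudo-inverse of $M$ |
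| $\lvert M\rvert$ | Entrywise absolute value |
| $\lVert M\rVert_1$ | Sum of the absolute values of the entries |
| $\lVert M\rVert$, $\lVert M\rVert_F$, $\lVert M\rVert_*$ | Spectral (Euclidean for vectors), Frobenius, and nuclear norms |
| $\langle M,M'\rangle$ | $\operatorname{tr}(M^TM')$ |
| $\lVert\xi\rVert_{L_p}$ | $(\mathbb E\lvert\xi\rvert^p)^{1/p}$ |
| $c$, $C$ | Positive absolute constants, which may change from line to line |

All matrices are real. As in Zhang et al. (2015), *original* models use the rank and *relaxed* models use the nuclear norm. We mean the original models unless we say otherwise.

### 2.2 The Three Models

For a regularizer $f$ and $\lambda>0$, R-PCA, LRR, and LatLRR are, respectively,

$$\min_{A,E}\ \operatorname{rank}(A)+\lambda f(E),\quad\text{s.t. } X=A+E,\tag{1}$$

$$\min_{Z,E}\ \operatorname{rank}(Z)+\lambda f(E),\quad\text{s.t. } X=XZ+E,\tag{2}$$

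$$\min_{Z,L,E}\ \operatorname{rank}(Z)+\operatorname{rank}(L)+\lambda f(E),\quad\text{s.t. } X=XZ+LX+E.\tag{3}$$

The robust versions of (2) and (3) use $X-E$ as the dictionary. By Theorems 1–4 of Zhang et al. (2015) and their proofs, they have the same optimal value and optimal noise matrices as (1), in both original and relaxed form.

### 2.3 Approximation within the Span of the Data

The closest earlier results are due to Song et al. (2017). They showed that restricting an $\ell_1$ low rank approximation to the whole span of the data can cost a factor approaching 2. They also showed that restricting it to $\operatorname{poly}(r)$ selected columns can cost $r^{1/2-\eta}$ for any fixed $\eta>0$. See Mahankali and Woodruff (2021) and Woodruff and Yasuda (2023) for later work on column selection. None of these lower bounds covers the two-sided form $XZ+LX$.

The one-sided problem is also related to Banach space theory. Let $\Lambda_r$ be the least number such that every subspace of dimension at most $r$ in a finite dimensional normed space is the range of a projection of norm at most $\Lambda_r$. Kadec and Snobar (1971) proved $\Lambda_r\le\sqrt r$. Building on Chalmers and Lewicki (2010), Basso (2019, proof of Theorem 1.2) showed that

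$$\Lambda_r=\sup_{n\ge r}\ \max_S\ \frac1n\,(\text{sum of the $r$ largest eigenvalues of }S),\tag{4}$$

where $S$ ranges over symmetric $n\times n$ matrices with entries $\pm1$ and unit diagonal. The first values are $1$, $4/3$, and $(1+\sqrt5)/2$ (see Deręgowska and Lewandowska, 2023).

Allowing extra rank is akin to the uniform approximation property of $L_1$ (Pełczyński and Rosenthal, 1975; Figiel et al., 1988). Our results on LRR adapt ideas from these sources. The results on LatLRR need different arguments.

## 3 Main Results – Prices of LRR and LatLRR

Take $f(E)=\|E\|_1$ and define

$$\operatorname{err}(X,r)=\min_{\operatorname{rank}(A)\le r}\|X-A\|_1,\qquad \operatorname{err}_{\rm LRR}(X,K)=\min_{\operatorname{rank}(Z)\le K}\|X-XZ\|_1,$$

$$\operatorname{err}_{\rm Lat}(X,K)=\min_{\operatorname{rank}(Z)+\operatorname{rank}(L)\le K}\|X-XZ-LX\|_1 .$$

For $K\ge r$, the price $\rho_{\rm LRR}(r,K)$ is the least $\rho$ such that $\operatorname{err}_{\rm LRR}(X,K)\le\rho\operatorname{err}(X,r)$ for all matrices $X$ of all sizes. We define $\rho_{\rm Lat}(r,K)$ likewise. Both are nonincreasing in $K$, and $\rho_{\rm Lat}\le\rho_{\rm LRR}$.

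**Theorem 1 (Price of LRR).**

1. $\rho_{\rm LRR}(r,r)=1+\Lambda_r$ for every $r\ge1$.
2. For $K\ge r\ge4$,
$$c\sqrt r\,\frac{\log r}{\log K}-1\le\rho_{\rm LRR}(r,K)\le1+\sqrt r .$$
3. $\rho_{\rm LRR}(r,5^r)\le3$.

**Theorem 2 (Upper bound on the price of LatLRR).** For $3r\le K\le r^2$,
$$\rho_{\rm Lat}(r,K)\le\frac{C\sqrt r}{\log(K/r)} .$$

**Theorem 3 (Lower bounds on the price of LatLRR).**

1. For each $\gamma\ge1$ there is $c_\gamma>0$ such that, for all large $r$ and all $r\le K\le r^\gamma$,
$$\rho_{\rm Lat}(r,K)\ge\frac{c_\gamma\sqrt r}{\log r\,\sqrt{\log\log r}} .$$
2. If $K\ge r\ge4$ and $\kappa=\sqrt{r/\log K}\ge2$, then $\rho_{\rm Lat}(r,K)\ge c\kappa/\log\kappa-1$.

**Remark 1.** Fix $\rho\ge3$. By Theorem 1(3) and Theorem 3(2), the least $K$ at which the price is at most $\rho$ is $e^{\Theta(r)}$ for both models.

The theorems transfer to the penalized problems, where no rank is prescribed.

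**Corollary 1.** Consider all $X\ne0$ and $\lambda>0$ for which (1), with $f=\|\cdot\|_1$, has a minimizer of rank at most $r$. For large $r$, the supremum of the ratio of the optimal value of (2) to that of (1) is $\Theta(\sqrt r)$. For (3), the supremum lies between
$$\frac{c\sqrt r}{\log r\sqrt{\log\log r}}\qquad\text{and}\qquad\frac{C\sqrt r}{\log r}.$$

## 4 Proofs of Main Results

### 4.1 Two Basic Lemmas

Let $\mathcal T(X)$ be the linear space of all matrices $XZ+LX$. The first lemma shows that LatLRR is R-PCA with one additional linear constraint.

**Lemma 1.** We have $A\in\mathcal T(X)$ if and only if $(I-XX^\dagger)A(I-X^\dagger X)=0$. In that case, the least value of $\operatorname{rank}(Z)+\operatorname{rank}(L)$ subject to $A=XZ+LX$ is $\operatorname{rank}(A)$. It is attained by
$$Z=X^\dagger\Pi A,\qquad L=(I-\Pi)AX^\dagger,\tag{5}$$
where $\Pi$ is the orthogonal projector onto $A\operatorname{Null}(X)$.

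*Proof.* Necessity of the condition and the lower bound on the ranks are clear. The condition says $\operatorname{Range}(\Pi)\subseteq\operatorname{Range}(X)$, so $XZ=\Pi A$. The matrix $(I-\Pi)A$ vanishes on $\operatorname{Null}(X)$, so $LX=(I-\Pi)A$. Since $\operatorname{Range}(\Pi)\subseteq\operatorname{Range}(A)$, the ranks of $\Pi A$ and $(I-\Pi)A$ add up to $\operatorname{rank}(A)$. ∎

Similarly, LRR is R-PCA with the constraint $XX^\dagger A=A$, through $Z=X^\dagger A$. In particular, the minima in Section 3 are attained.

**Lemma 2.** For every matrix $Q$ there are $\sigma_i\ge0$ with $\sum_i\sigma_i=\operatorname{rank}(Q)$ and $|Q_{ij}|\le\sigma_i\|Q_{:j}\|_1$ for all $i,j$.

*Proof.* By Auerbach's lemma, $\operatorname{Range}(Q)$ has a basis $(x_l)$ with $\|x_l\|_1=1$ in which every coefficient of every $x$ has modulus at most $\|x\|_1$. Take $\sigma_i=\sum_l|(x_l)_i|$. ∎

### 4.2 The Price of LRR

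*Proof (Theorem 1).* **Part 1.** Let $X=A+E$ with $\operatorname{rank}(A)\le r$. Let $Z$, acting on row vectors, be a projection onto the row space of $A$ with $\ell_1$ operator norm at most $\Lambda_r$. Then $X-XZ=E-EZ$ has norm at most $(1+\Lambda_r)\|E\|_1$.

For the converse, write $\rho=\rho_{\rm LRR}(r,r)$ and take $S$ as in (4). Let the columns of $V$ be orthonormal eigenvectors for its $r$ largest eigenvalues, and let $\pi$ be the sum of those eigenvalues. For $\theta>0$, the matrix
$$X_\theta=\begin{bmatrix}I_n\\ \theta V^T\end{bmatrix}$$
has $\operatorname{err}(X_\theta,r)\le n$. So some $Z_\theta$ of rank at most $r$ satisfies
$$\|I-Z_\theta\|_1+\theta\|V^T-V^TZ_\theta\|_1\le\rho n .$$
A limit point $Z$ as $\theta\to\infty$ has rank at most $r$, with $V^TZ=V^T$ and $\|I-Z\|_1\le\rho n$. Hence $Z=BV^T$ with $V^TB=I$. This gives $\operatorname{tr}Z=r$ and $\operatorname{tr}(ZS)=\pi$. The entries of $S-2I$ are $\pm1$, a fact also used in Basso (2019, Corollary 1.3). Therefore
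$$\rho n\ge\operatorname{tr}\big((Z-I)(S-2I)\big)=\pi+n-2r .$$
Replacing $S$ by its Kronecker product with an all-one matrix makes $n$ arbitrarily large without decreasing $\pi/n$. By (4), $\rho\ge1+\Lambda_r$.

**Part 2.** The upper bound follows from Part 1. For the lower bound we use the polynomial design of DeVore (2007). Let $q$ be the largest power of two with $q^2\le r$, and put
$$d=\lceil\log(2K)/\log q\rceil,\qquad n=q^{d+1},\qquad\varepsilon=d/q .$$
Let $G\in\mathbb R^{n\times q^2}$ have one row for each polynomial over $\mathbb F_q$ of degree at most $d$, namely $q^{-1/2}$ times the indicator of its graph. Then $\Gamma=GG^T$ has unit diagonal, and its other entries lie in $[0,\varepsilon]$. Set
$$X=I-GG^\dagger .\tag{6}$$
We have $\operatorname{err}(X,r)\le n$ and $\Gamma X=X\Gamma=0$.

If $\operatorname{rank}(Z)\le K$, then $Q=I-(X-XZ)$ has rank at most $2K$ and $\Gamma Q=\Gamma$. By Lemma 2,
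$$1=(\Gamma Q)_{jj}\le(\sigma_j+\varepsilon)\|Q_{:j}\|_1 .$$
The mean of the $\sigma_j$ is at most $2K/n\le\varepsilon$, so Jensen's inequality gives $\|Q\|_1\ge n/(2\varepsilon)$. Thus $\|X-XZ\|_1\ge n\,(q/(2d)-1)$. Finally, $q>\sqrt r/2$ and $d\le C\log K/\log r$.

**Part 3.** Let $X=A+E$ as before, and choose $\nu_j>\|E_{:j}\|_1$. Let $\mathcal K$ be the symmetric convex hull of the points $x_j=A_{:j}/\nu_j$. A maximal $\frac12$-separated subset $\mathcal N$ of these points, in the norm of $\mathcal K$, has at most $5^r$ elements by comparison of volumes. Its symmetric convex hull $\mathcal K'$ satisfies $\mathcal K\subseteq\mathcal K'+\frac12\mathcal K$, so $\mathcal K\subseteq2\mathcal K'$.

Write $x_j=\sum_{l\in\mathcal N}c_{lj}x_l$ with $\sum_l|c_{lj}|\le2$. Put $Z_{lj}=c_{lj}\nu_j/\nu_l$ for $l\in\mathcal N$, and let the other rows of $Z$ be zero. Then $AZ=A$ and $\|EZ\|_1\le2\sum_j\nu_j$. Let $\nu_j\downarrow\|E_{:j}\|_1$. ∎

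### 4.3 The Upper Bound for LatLRR

We split the noise into two parts. One is small in a weighted spectral norm. The other is a sum of products of a column and a row of the noise, and it can be sampled by Maurey's method (Pisier, 1981).

*Proof (Theorem 2).* Let $X=A+E$ with $\operatorname{rank}(A)\le r$. The case $E=0$ is trivial, so scale to $\|E\|_1=\frac12$. Put $s=K-2r$. We construct $Q$ of rank at most $s+r$ with $E-Q\in\mathcal T(X)$. Then $A+Q=X-(E-Q)$ lies in $\mathcal T(X)$ and has rank at most $K$. Lemma 1 gives
$$\operatorname{err}_{\rm Lat}(X,K)\le\tfrac12+\|Q\|_1 .\tag{7}$$

**Rescaling.** Choose positive unit vectors $\alpha,\beta$ with $\alpha_i^2\ge\|E_{i:}\|_1$ and $\beta_j^2\ge\|E_{:j}\|_1$. For any $M$, write $\widehat M_{ij}=M_{ij}/(\alpha_i\beta_j)$. Then
$$\|M\|_1=\alpha^T|\widehat M|\beta\le\|\widehat M\|_F,$$
and $M\in\mathcal T(X)$ if and only if $\widehat M\in\mathcal T(\widehat X)$. Put $T=\widehat E$. We have $|T|\beta\le\alpha$ and $|T|^T\alpha\le\beta$ entrywise. By the Schur test, $|T|$ has spectral norm at most one, and hence so does $T$.

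Let $\Pi_1$ be the orthogonal projector onto the column space of $(I-\widehat X\widehat X^\dagger)T$. Let $\Pi_2$ be that onto the row space of $T(I-\widehat X^\dagger\widehat X)$. Both have rank at most $r$, because $T=\widehat X-\widehat A$. Moreover,
$$\Pi_1T=(I-\widehat X\widehat X^\dagger)T,\qquad T\Pi_2=T(I-\widehat X^\dagger\widehat X).$$
By Lemma 1,
$$M-\Pi_1M\Pi_2\in\mathcal T(\widehat X)\quad\text{whenever $M=TBT$ for some $B$.}\tag{8}$$
This includes $M=T=TT^\dagger T$.

**Splitting.** Let $d$ be odd. The Chebyshev polynomial of degree $d$, divided by its linear coefficient $\pm d$, has the form $x-\sum_{l\ge1}c_lx^{2l+1}$. It is bounded by $1/d$ on $[-1,1]$, and the three-term recurrence gives $\sum_l|c_l|\le3^d$. Put $W=\sum_lc_l(T^TT)^{l-1}T^T$. Then
$$\|T-TWT\|\le1/d,\qquad\big\||W|\big\|\le3^d .\tag{9}$$

**Sampling.** Write $TWT=\sum_{i,j}M^{ij}$, where $M^{ij}=W_{ji}T_{:j}T_{i:}$. By (9),
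$$\sum_{i,j}\alpha^T|M^{ij}|\beta\le\beta^T|W|\alpha\le3^d,$$
$$\sum_{i,j}\|\Pi_1M^{ij}\Pi_2\|_F=\sum_{i,j}|W_{ji}|\,\|\Pi_1T_{:j}\|\,\|T_{i:}\Pi_2\|\le3^d\|\Pi_1T\|_F\|T\Pi_2\|_F\le3^dr .$$
Set $\mu_{ij}=\alpha^T|M^{ij}|\beta+\|\Pi_1M^{ij}\Pi_2\|_F/r$, so that $\mu=\sum\mu_{ij}\le2\cdot3^d$.

Let $S$ be the average of $s$ independent matrices, each equal to $\mu M^{ij}/\mu_{ij}$ with probability $\mu_{ij}/\mu$. If $\mu=0$, take $S=0$. Then $\mathbb ES=TWT$ and
$$\alpha^T|S|\beta\le\mu,\qquad\mathbb E\|\Pi_1(S-TWT)\Pi_2\|_F^2\le\mu^2r^2/s .$$
Fix an outcome that meets the last bound, and define $Q$ by
$$\widehat Q=S+\Pi_1(T-S)\Pi_2 .$$
Its rank is at most $s+r$. Applying (8) to $T-S$ gives $E-Q\in\mathcal T(X)$. Furthermore,
$$\|Q\|_1\le\mu+\|\Pi_1(T-S)\Pi_2\|_F\le\frac{\sqrt r}{d}+2\cdot3^d\Big(1+\frac r{\sqrt s}\Big).$$

Since $K/3\le s\le r^2$, the last term is at most $C3^d\sqrt r\,(K/r)^{-1/2}$. Choose the largest odd $d$ with $3^{d-1}\le(K/r)^{1/4}$. Then $d\ge c\log(K/r)$, and (7) gives the theorem. ∎

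### 4.4 The Lower Bound for LatLRR

The matrix (6) is easy for LatLRR. By Carathéodory's theorem there is a nonnegative diagonal $Q$ with trace $n$, at most $r^2+1$ nonzero entries, and $G^TQG=G^TG$. Then $I-Q\in\mathcal T(X)$, so rank $O(r^2)$ gives error at most $2n$. A hard instance must rule out such concentrated corrections.

Our noise matrix carries a current around a cycle of slowly changing orthonormal bases. Any correction $Q$ has to carry the same current, and a low rank matrix can do so only at a large $\ell_1$ cost. Measuring the current across a cut is modeled on the flow of Kitaev (2006, Appendix C). Comparing traces in different bases goes back to Enflo (1973).

We first need a standard kind of expander.

**Lemma 3.** For integers $\Delta\ge2$ and $s\ge1$, there is a bipartite multigraph, formed by $\Delta$ perfect matchings between two sets of $M=64\Delta^2s$ vertices, with the following property. For each set $\mathcal S$ of at most $s$ left vertices, there is a set $\mathcal F$ of edges incident to $\mathcal S$ that contains all but at most three edges at each vertex of $\mathcal S$, and at most three edges at each right vertex.

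*Proof.* Choose the matchings independently and uniformly. For $1\le j\le2s$, the probability that some $j$ vertices span at least $2j$ edges is at most
$$\binom{2M}j\binom{j\Delta}{2j}\Big(\frac jM\Big)^{2j}\le\Big(\frac{e^3\Delta^2j}{2M}\Big)^j\le3^{-j}.$$
So we can fix a graph in which no such set exists.

Let $\mathcal S'$ consist of the right vertices with at least four edges to $\mathcal S$. Then $|\mathcal S'|\le|\mathcal S|$, since otherwise some $2|\mathcal S|$ vertices would span at least $4|\mathcal S|$ edges. Hence every nonempty subgraph on $\mathcal S\cup\mathcal S'$ has a vertex of degree at most three. So we can order $\mathcal S\cup\mathcal S'$ with each vertex having at most three edges to earlier ones. Let $\mathcal F$ contain the edges at $\mathcal S$, except those whose right endpoint lies in $\mathcal S'$ and precedes the left endpoint. ∎

**Parameters.** Fix $K\ge r\ge4$ and an integer $w\ge1$. Put
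$$k=\lfloor r/4\rfloor,\quad h=32w,\quad\delta=2^{-h/8}=16^{-w},\quad\Delta=2^h,\quad s=12hK/\delta^2 .$$
Take the graph of Lemma 3, with edge set $\mathcal E$, and label its matchings by $\{0,1\}^h$. Let $H=2^{-1/2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$.

**The bases.** An edge is determined by its label and either of its endpoints. This gives a left and a right identification of $\mathbb R^{\mathcal E}$ with $\mathbb R^M\otimes(\mathbb R^2)^{\otimes h}$. For $-h\le i\le h$, let
$$F_i=I_M\otimes H^{\otimes|i|}\otimes I_2^{\otimes(h-|i|)},$$
using the left identification for $i\le0$ and the right one for $i\ge0$. A column of $F_i$ is supported on the edges at one vertex, and its nonzero entries are $\pm2^{-|i|/2}$.

Times $t$ run over the cycle $\mathbb Z_{6h}$, with cyclic distance $d(t,t')$. Define
$$i(t)=\min\{d(t,0)-h,\,0\}+\max\{d(t,0)-2h,\,0\}.$$
Thus $i(t)$ moves from $-h$ to $h$ and back, pausing at zero for $h$ steps each way.

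Let $B_t$ be the Kronecker product of $3h$ factors, the $j$th of which is $H$ for $t\in\{j,\dots,j+3h-1\}$ and $I_2$ otherwise. The matrices $B_t$ and $B_{t'}$ differ in exactly $d(t,t')$ factors. Set
$$U_t=F_{i(t)}\otimes B_t,$$
an orthogonal matrix of order $N=M\Delta^4$. Let $\mathcal D_t$ be the set of columns of $U_t$ and of $2^{-|i(t)|/2}F_0\otimes B_t$.

**The cutoffs.** A *window* is a set $\mathcal I_j=\{j,\dots,j+w-1\}\subset\mathbb Z_{6h}$. Define
$$a=\frac1w\sum_{j=0}^{3h-1}\mathbf 1_{\mathcal I_j},\qquad b=\frac1w\sum_{j=4h}^{6h-1}\mathbf 1_{\mathcal I_j},\qquad\omega(t,t')=b(t)a(t')-a(t)b(t').$$
The function $a$ rises from 0 to 1 on $[-1,w-1]$ and falls back on $[3h-1,3h+w-1]$. Also $a+b\le1$. So if $d(t,t')\le h/4$, one of the following holds.

- **(A)** Both times are within $h/2$ of $0$. There $a+b=1$, so $\omega(t,t')=a(t')-a(t)$. Also $i(t)\le-h/2$.
- **(B)** Both times are within $h/2$ of $3h$. There $b=0$, so $\omega(t,t')=0$. Also $i(t)\ge h/2$.
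- **(C)** We have $a(t)=a(t')\in\{0,1\}$ and $\omega(t,t')=0$.

In particular,
$$\sum_t\omega(t,t+1)=1 .\tag{10}$$

Call $G\in\mathbb R^{N\times k}$ *$\varepsilon$-admissible* if $\Gamma=GG^T$ has trace at least $N/2$ and there are matrices $\Psi_1,\Psi_2$ such that
$$\big|u^T\big(b(t)a(t')(\Gamma-I)-\Psi_1\big)v\big|\le\varepsilon,\qquad\big|u^T\big(a(t')(\Gamma-I)-\Psi_2\big)v\big|\le\varepsilon\tag{11}$$
for all times $t,t'$, all $u\in\mathcal D_t$, and all columns $v$ of $U_{t'}$.

**Lemma 4.** If an $\varepsilon$-admissible matrix exists, then
$$\rho_{\rm Lat}(r,K)\ge\frac1{36h(10\varepsilon+4\delta)}-1 .$$

*Proof.* **The data matrix.** Let $E$ be the block matrix, indexed by pairs of times, whose nonzero blocks are
$$E_{t,t}=-I_N,\qquad E_{t,t+1}=U_t^TU_{t+1}.$$
A step changes at most two factors, so each row of $U_t^TU_{t+1}$ has $\ell_1$ norm at most 2. Hence $\|E\|_1\le18hN$. We index the rows and columns of $E$ by pairs $(t,u)$, where $u$ is a column of $U_t$.

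For a function $\varphi$ of time, let $J_\varphi$ be the block column with blocks $\varphi(t)U_t^T$. Write $J$ when $\varphi\equiv1$. Then
$$EJ=0,\qquad J^TE=0,\qquad J_\varphi^TEJ_\psi=\sum_t\varphi(t)\big(\psi(t+1)-\psi(t)\big)I .\tag{12}$$
Let $\mathcal W=\operatorname{Range}[J,\ J_aG,\ J_bG]$, and let $\Pi$ be the orthogonal projector onto $\mathcal W\cap\operatorname{Range}(J)^\perp$. Set
$$X=(I-\Pi)E(I-\Pi).$$
Since $\operatorname{rank}(\Pi)\le2k$, we have $\operatorname{rank}(X-E)\le r$, and so $\operatorname{err}(X,r)\le18hN$. By (12), both $X$ and $X^T$ vanish on $\mathcal W$.

Now let $\operatorname{rank}(Z)+\operatorname{rank}(L)\le K$. Put $R=X-XZ-LX$ and $Q=E-R$. Then $\operatorname{rank}(Q)\le2K$. We bound $\|Q\|_1$ from below using a test matrix that depends on $Q$.

**The test matrix.** Apply Lemma 2 to $Q$. Call a row *heavy* if its weight $\sigma$ exceeds $\delta^2/(6h)$, and *light* otherwise. There are at most $s$ heavy rows.

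For each heavy row $(t,u_1\otimes u_2)$ with $i(t)<0$, put the left vertex supporting $u_1$ into $\mathcal S$. Take $\mathcal F$ from Lemma 3. Let $P=P_{\mathcal F}\otimes I$, where $P_{\mathcal F}$ is the coordinate projector onto $\mathcal F$. For every column $u$ of every $U_t$, Lemma 3 shows that $Pu$ is a signed sum of at most four elements of $\mathcal D_t$.

Define
$$Y_0=(J_b-JP)\Gamma J_a^T-J(\Psi_1-P\Psi_2)J^T,\qquad Y=Y_0-Y_0^T .$$
All rows and columns of $Y$ lie in $\mathcal W$, so $\langle Y,R\rangle=0$. By (10) and (12),
$$\langle Y,Q\rangle=\langle Y,E\rangle=\operatorname{tr}\Gamma\ge N/2 .\tag{13}$$

**The estimate.** Put $\overline Y_0=(J_b-JP)J_a^T$ and $\overline Y=\overline Y_0-\overline Y_0^T$. The entry of $Y_0-\overline Y_0$ at $((t,u),(t',v))$ is
$$u^T\big(b(t)a(t')(\Gamma-I)-\Psi_1\big)v-(Pu)^T\big(a(t')(\Gamma-I)-\Psi_2\big)v .$$
By (11), its modulus is at most $5\varepsilon$. Therefore
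$$|\langle Y-\overline Y,Q\rangle|\le10\varepsilon\|Q\|_1 .\tag{14}$$

The corresponding entry of $\overline Y$ is
$$u^T\big(\omega(t,t')I-(a(t')-a(t))P\big)v .\tag{15}$$
We claim that its modulus is at most $2\delta$ when the row is heavy. If $d(t,t')>h/4$, this holds because $P$ acts only on $\mathbb R^{\mathcal E}$ and the entries of $B_t^TB_{t'}$ have modulus at most $\delta$. Otherwise we are in one of the three cases.

- In case (A), the modulus is at most $\|(I-P)u\|\le\sqrt3\,2^{-h/4}$, since $u$ is supported at a vertex of $\mathcal S$.
- In case (B), it is at most $\|Pu\|\le\sqrt3\,2^{-h/4}$, since $u$ is supported at a right vertex.
- In case (C), the entry is zero.

This proves the claim. For the light rows, (15) shows that each column of $\overline Y$ has Euclidean norm at most $2\sqrt{6h}$. By Lemma 2, for each column $y$,
$$\sum_{x\text{ light}}Q_{xy}^2\le\frac{\delta^2}{6h}\|Q_{:y}\|_1^2 .$$
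By Cauchy–Schwarz, the light rows contribute at most $2\delta\|Q\|_1$ to $|\langle\overline Y,Q\rangle|$. Hence $|\langle\overline Y,Q\rangle|\le4\delta\|Q\|_1$.

With (13) and (14), this gives $N/2\le(10\varepsilon+4\delta)\|Q\|_1$. The lemma follows from $\|R\|_1\ge\|Q\|_1-18hN$. ∎

A random $G$ with $\Psi_1=\Psi_2=0$ gives $\varepsilon$ of order $\sqrt{\log K/r}$. The next lemma, proved in Section 4.5, uses the two corrections to do better.

**Lemma 5.** Let $K\le r^\gamma$, and let $w$ be the least integer with $16^w\ge\sqrt r$. For all large $r$ there is an $\varepsilon$-admissible matrix with $\varepsilon\le C_\gamma\sqrt{(\log\log r)/r}$, where $C_\gamma$ depends only on $\gamma$.

*Proof (Theorem 3).* Part 1 follows from Lemmas 4 and 5, since $\delta\le r^{-1/2}$ and $h\le C\log r$.

For Part 2, take the least $w$ with $16^w\ge\kappa$. Then $\delta\le1/\kappa$ and $h\le C\log\kappa$, and $\bigcup_t\mathcal D_t$ has at most $K^C$ elements. We may assume that $\kappa$ exceeds a large constant, since otherwise the claim is trivial for small $c$. Apply the Johnson–Lindenstrauss lemma (1984) to the sums and differences of these vectors. It gives $G\in\mathbb R^{N\times k}$ with
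$$|u^T(GG^T-I)v|\le C/\kappa\le\tfrac12\qquad\text{for all }u,v\in\textstyle\bigcup_t\mathcal D_t .$$
This $G$ is $(C/\kappa)$-admissible with $\Psi_1=\Psi_2=0$. Apply Lemma 4. ∎

### 4.5 Removing the Gaussian Tails

We use the following known facts. Here $g$ is a standard Gaussian vector and $p\ge2$.

- **(G1)** An odd 1-Lipschitz real function of $g$ has $L_p$ norm at most $C\sqrt p$ (Gaussian concentration).
- **(G2)** If an $m\times k$ matrix with $m\le k$ has independent $\mathcal N(0,1/k)$ entries, then the largest deviation of a singular value from 1 has $L_p$ norm at most $C\sqrt{(m+p)/k}$ (Davidson and Szarek, 2001).
- **(G3)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).
- **(G4)** For a closed set $\mathcal K$, $\mathbb E\operatorname{dist}(g,\mathcal K)^2\le2\log(1/\Pr[g\in\mathcal K])$. This follows from Talagrand's transport inequality (1996), applied to the Gaussian measure conditioned on $\mathcal K$.

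A *product basis* of $(\mathbb R^2)^{\otimes m}$ is the set of columns of a Kronecker product of copies of $I_2$ and $H$. The next lemma projects a Gaussian vector onto an intersection of slabs, a device used in discrepancy theory by Rothvoss (2017).

**Lemma 6.** Given at most $n$ product bases and $\tau\ge2$, let $\mathcal K$ be the set of vectors whose coordinates in all these bases have modulus at most $\tau$. Let $\Phi(x)$ be $x$ minus its nearest point in $\mathcal K$. Then $\Phi$ is odd and 1-Lipschitz, and for every unit vector $z$,
$$\mathbb E\langle z,\Phi(g)\rangle^2\le4ne^{-\tau^2/2}.$$

*Proof.* The first two properties hold for every closed symmetric convex set. By (G3), $\Pr[g\in\mathcal K]\ge(1-e^{-\tau^2/2})^{n2^m}$. So (G4) gives $\mathbb E\|\Phi(g)\|^2\le4n2^me^{-\tau^2/2}$.

The matrices $\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $\begin{bmatrix}1&0\\0&-1\end{bmatrix}$, acting on any one factor, permute each product basis up to signs. They therefore preserve $\mathcal K$ and commute with $\mathbb E\,\Phi(g)\Phi(g)^T$. Since they generate the full matrix algebra, this matrix is a multiple of the identity. ∎

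*Proof (Lemma 5).* Put
$$p=\lceil\log r\rceil,\qquad j_0=\lceil7\log_2p\rceil,\qquad D=4^w\le4r^{1/4},\qquad\tau=\sqrt{2\log(4w^4p^2)} .$$
Let $G_1,G_2\in\mathbb R^{N\times k}$ be independent, with independent $\mathcal N(0,1/k)$ entries, and let $\Xi=\sqrt k\,G_1G_2^T$. In Steps 1–3 we fix two windows $\mathcal I$ and $\mathcal I'$.

**Step 1: a blockwise correction.** The *atoms* of $\mathcal I$ are the columns of the matrices $F_{i(t_1)}\otimes B_{t_2}$ with $t_1,t_2\in\mathcal I$. Because of the pauses, $i(t)$ does not take both signs on $\mathcal I$. So these matrices share one tensor product structure and agree outside $2w$ *active* factors. We take $w$ active factors in $F$, and in $B$ the $w$ factors indexed by $\mathcal I$ modulo $3h$.

Fix a coordinate of $\mathbb R^M$ and, in each inactive factor, a vector of the basis used there. These choices split $\mathbb R^N$ into orthogonal blocks $V_\alpha\cong(\mathbb R^2)^{\otimes2w}$ of dimension $D$. In every block the atoms form the same family of at most $w^2$ product bases. Define blocks $V'_\beta$ from $\mathcal I'$ in the same way. Subscripts $\alpha$ and $\beta$ denote components in these blocks.

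Apply Lemma 6 in $\mathbb R^{D\times D}$ to the at most $w^4$ products of a basis for $\mathcal I$ and a basis for $\mathcal I'$. Its variance bound is $p^{-2}$. Define $\Psi=\Psi_{\mathcal I,\mathcal I'}$ by $\Psi_{\alpha\beta}=\Phi(\Xi_{\alpha\beta})$. Then
$$|u^T(\Xi-\Psi)v|\le\tau\quad\text{for atoms $u$ of $\mathcal I$ and $v$ of $\mathcal I'$.}\tag{16}$$

If $d(t,\mathcal I)>j_0$, then $B_t$ differs from the bases of the window in at least $j_0$ inactive factors. Consequently
$$\max_\alpha\|u_\alpha\|^2\le2^{-j_0}\le p^{-7}\quad\text{for all }u\in\mathcal D_t .\tag{17}$$
The same holds for $\mathcal I'$.

**Step 2: the correction is small on spread vectors.** We claim that for $\|u\|,\|v\|\le1$,
$$\|u^T\Psi v\|_{L_p}\le C\quad\text{if }\ \max_\alpha\|u_\alpha\|^2\le p^{-7}\ \text{ or }\ \max_\beta\|v_\beta\|^2\le p^{-7}.\tag{18}$$
By symmetry, assume the first condition. Omitting zero components, write
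$$u_\alpha^T\Phi(\Xi_{\alpha\beta})v_\beta=\|u_\alpha\|\,\|v_\beta\|\,\phi_{\alpha\beta}.$$
The row blocks $G_{1,\alpha}$ and $G_{2,\beta}$ can be multiplied by independent signs without changing their joint law, and $\Phi$ is odd. Two applications of Khintchine's inequality, together with Minkowski's inequality, give
$$\|u^T\Psi v\|_{L_p}\le p\,\max_\beta\Big\|\Big(\sum_\alpha\|u_\alpha\|^2\phi_{\alpha\beta}^2\Big)^{1/2}\Big\|_{L_p}.\tag{19}$$

Fix $\beta$. Replace $G_{2,\beta}$ by its polar factor, which has orthonormal rows, and call the resulting variables $\tilde\phi_\alpha$. Given $G_2$, each of the $D^2$ entries of $\Xi_{\alpha\beta}$ changes by a centered Gaussian variable whose standard deviation is at most the deviation in (G2). Since $\Phi$ is 1-Lipschitz, for large $r$,
$$\|\phi_{\alpha\beta}-\tilde\phi_\alpha\|_{L_p}\le CD\sqrt p\,\sqrt{(D+p)/k}\le1/p .$$

After the replacement, the blocks $\Xi_{\alpha\beta}$ are independent standard Gaussian matrices as $\alpha$ varies. So the $\tilde\phi_\alpha$ are independent. Lemma 6 gives $\mathbb E\tilde\phi_\alpha^2\le p^{-2}$, and (G1) gives $\|\tilde\phi_\alpha^2\|_{L_p}\le Cp$. By symmetrization and Khintchine's inequality,
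$$\Big\|\sum_\alpha\|u_\alpha\|^2\tilde\phi_\alpha^2\Big\|_{L_p}\le p^{-2}+Cp^{3/2}\Big(\sum_\alpha\|u_\alpha\|^4\Big)^{1/2}\le Cp^{-2}.$$
The maximum in (19) is therefore at most $C/p$, which proves (18).

**Step 3: bounds at all times.** Let $v$ be a column of $U_{t'}$. For every vector $u$,
$$\|u^T\Xi v\|_{L_p}+\|u^T\Psi v\|_{L_p}\le C\sqrt p\,\|u\| .\tag{20}$$
For the first term, condition on $G_2$. For the second, (17) and (18) suffice if $d(t',\mathcal I')>j_0$.

Otherwise $v$ meets at most $4^{j_0}$ blocks, because each time step changes at most two factors. These blocks have total dimension at most $4^{j_0}D\le k$. Given $G_2$, the variable $u^T\Psi v$ is an odd function of the standard Gaussian matrix $\sqrt k\,G_1$. Its Lipschitz constant is at most $\|u\|$ times the spectral norm of the part of $G_2$ in those blocks. Now (G1) and (G2) give (20).

Call $t$ *regular* for $\mathcal I$ if $\{t-j_0,\dots,t+j_0\}$ is contained in $\mathcal I$ or is disjoint from it. For $u\in\mathcal D_t$ and a column $v$ of $U_{t'}$, we claim that
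$$\big\|u^T\big(\mathbf 1_{\mathcal I}(t)\mathbf 1_{\mathcal I'}(t')\,\Xi-\Psi\big)v\big\|_{L_p}\le\begin{cases}C\tau&\text{if $t$ is regular for $\mathcal I$ and $t'$ for $\mathcal I'$,}\\C\sqrt p&\text{in all cases.}\end{cases}\tag{21}$$
The second bound follows from (20). For the first, if $t\notin\mathcal I$ or $t'\notin\mathcal I'$, use (17) and (18). Otherwise there are three possibilities.

- The vector $u$ is a column of $U_t$. Then (16) applies.
- It is a scaled column of $F_0\otimes B_t$ and $|i(t)|\le j_0$. By regularity, $\mathcal I$ contains a time with $i=0$, so (16) applies again.
- It is such a scaled column and $|i(t)|>j_0$. Then $\|u\|\le p^{-1/2}$, and (20) suffices.

**Step 4: averaging over windows.** Each of the functions $a$, $b$, and $1$ is $1/w$ times a sum of indicators of distinct windows. There are $192w$ windows, and a given time is irregular for at most $4j_0$ of them. For $\varphi\in\{b,1\}$, let $\Psi^\varphi(G_1,G_2)$ be $w^{-2}$ times the sum of the $\Psi_{\mathcal I,\mathcal I'}$, with $\mathcal I$ running over the windows of $\varphi$ and $\mathcal I'$ over those of $a$. Since $w\ge cp$, (21) gives
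$$\big\|u^T\big(\varphi(t)a(t')\,\Xi-\Psi^\varphi\big)v\big\|_{L_p}\le C\Big(\tau+\frac{j_0\sqrt p}{w}\Big)\le C\tau .\tag{22}$$

**Step 5: passing to $GG^T-I$.** Let $G,G'$ be independent with the law of $G_1$. Realize $G_1$ and $G_2$ as $(G+G')/\sqrt2$ and $(G-G')/\sqrt2$. Then
$$GG^T-I=\mathbb E\big[G_1G_2^T+G_2G_1^T\mid G\big].$$
Define $\Psi_1$ and $\Psi_2$ as
$$k^{-1/2}\,\mathbb E\big[\Psi^\varphi(G_1,G_2)+\Psi^\varphi(G_2,G_1)\mid G\big]$$
for $\varphi=b$ and $\varphi=1$, respectively. By (22) and Jensen's inequality, every expression in (11) has $L_p$ norm at most $C\tau/\sqrt k$.

There are at most $r^{C\gamma}$ such expressions and $p\ge\log r$. So their maximum has expectation at most $Ce^{C\gamma}\tau/\sqrt k$. Also $\operatorname{tr}(GG^T)$ has mean $N$ and variance $2N/k$. By the inequalities of Markov and Chebyshev, some outcome is $(C_\gamma\tau/\sqrt k)$-admissible. Finally, $\tau\le C\sqrt{\log\log r}$. ∎

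### 4.6 The Penalized Models

*Proof (Corollary 1).* Let (1) have a minimizer of rank $r'\le r$. If $r'=0$, the three optimal values agree. Otherwise Theorem 1(1) bounds both ratios by $1+\sqrt{r'}$. For (3) with $r'\ge81$, apply Theorem 2 with $K=\lfloor r'^{5/4}\rfloor$. The rank term grows by a factor of at most $r'^{1/4}$, and the noise term by at most $C\sqrt{r'}/\log r'$. This proves the upper bounds.

For the lower bounds, put $r'=\lfloor r/2\rfloor$ and $K=r'^2$. Let $\rho$ be the price at $(r',K)$ of the model in question. Choose $X$ whose error in that model at rank $K$ exceeds $\frac12\rho\operatorname{err}(X,r')$, and set $\lambda=r'/\operatorname{err}(X,r')$.

The value of (1) is at most $2r'\le r$, so its minimizers have rank at most $r$. The value of the other model is at least $\min\{K,\rho r'/2\}=\rho r'/2$. The ratio is thus at least $\rho/4$. Apply Theorem 1(2) and Theorem 3(1). ∎

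## 5 Applications of the Theoretical Analysis

### 5.1 When the Noisy Dictionary Costs Nothing

In two cases, the two-step method of Zhang et al. (2015), which solves R-PCA and then applies a formula, also solves the models with a noisy dictionary. Let $(A^*,E^*)$ minimize (1).

First suppose that $f(\Pi E)\le f(E)$ for every orthogonal projector $\Pi$. This holds for the number of nonzero columns, the $\ell_{2,1}$ norm, and the squared Frobenius norm. Then $Z=X^\dagger A^*$ has residual $XX^\dagger E^*$. So it is optimal for (2), and with $L=0$ for (3). The gaps in Section 3 therefore do not arise for these column-wise noise terms.

Second, suppose that $X$ has full row or column rank. Then $\mathcal T(X)$ contains every matrix, and (5) with $A=A^*$ solves (3) for any $f$. Hard instances for LatLRR must be rank deficient on both sides. LRR has no such protection, since the matrices $X_\theta$ of Section 4.2 have full column rank.

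### 5.2 The Relaxed Models

The gain in Theorem 2 disappears when ranks are replaced by nuclear norms. Take $X$, $\Gamma$, and $\varepsilon$ from (6). Suppose $\|Z\|_*+\|L\|_*\le K$, and let $R=X-XZ-LX$. Since $\|X\|\le1$ and $\langle\Gamma,R\rangle=0$,
$$n/2\le n-r-K\le\operatorname{tr}R=\langle I-\Gamma,R\rangle\le\varepsilon\|R\|_1 .$$
For polynomial $K$, the error is thus $\Omega(\sqrt r)$ times $\operatorname{err}(X,r)$. With a denoised dictionary, the original and relaxed LatLRR have the same optimal value. With a noisy one, their worst-case errors differ in order.

### 5.3 Column Subset Selection

An approximation spanned by $K$ columns of $X$ has the form $XZ$ with $\operatorname{rank}(Z)\le K$. So Theorem 1(2) raises the lower bound $r^{1/2-\eta}$ of Song et al. (2017) to $\Omega(\sqrt r)$ for polynomially many columns, and extends it to linear combinations of columns. Theorem 1(1) replaces their factor 2 for the whole span by the exact value. For $r=1,2,3$ this value is $2$, $7/3$, and $(3+\sqrt5)/2$.

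## Conclusion and Future Work

For entrywise $\ell_1$ noise, denoising the dictionary improves the optimal value of LRR by a factor of order $\sqrt r$ in the worst case. For LatLRR the factor is $\sqrt r/(\log r)^{1+o(1)}$. The latent term therefore helps, but it cannot replace denoising.

We have not closed the factor $\sqrt{\log\log r}$ between our bounds for LatLRR, and we have not determined its price for the $\ell_0$ noise term. Our results concern worst-case objective values and make no claim about clustering accuracy on typical data.
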